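# Alignment of Rényi Polarized Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degrading the side information of a binary source cannot lower the Shannon entropy of any bit synthesized by the polar transform. We ask whether the same is true for Rényi entropies. We use the increments of Hayashi's conditional entropy, which equal the Jizba–Arimitsu entropies of the synthetic bits when the side information is uniform. Among finite positive orders, the answer is yes exactly for $\alpha\in[1,2]\cup[3,4]$. At every other such order, there is an i.i.d. source for which a positive fraction of the bits polarize to entropy one, yet polarize to entropy zero once the side information is degraded.

For all real orders $\alpha\ge1$, the same method bounds every synthetic entropy by those of binary symmetric and erasure sources with the same collision entropy. It also shows that the synthetic entropies are nonincreasing in $\alpha$ on this range. Finally, for an i.i.d. source, one ordering of the polar bits extracts randomness at the optimal rate in Rényi divergence of every order $\alpha\geq1$.

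## I. Introduction

Many applications of polar codes require the polarized index sets of two sources to be aligned, meaning that one contains the other. The standard way to ensure this is degradation: worse side information leaves every synthetic bit at least as uncertain.

Rényi entropies also polarize [1], [2], but alignment is less clear for them. As Hirche's comparison of definitions in [1] shows, the Jizba–Arimitsu entropy $H^J_\alpha$ has the chain rule needed for polarization, while Hayashi's entropy $H^H_\alpha$ is monotone under processing of the side information. The two coincide for uniform side information, so both properties are available at the start. We ask whether monotonicity survives the polar transform.

We answer this by finding, for each $\alpha>1$, the exact condition under which exchanging one source for another never raises a synthetic entropy. The condition has several further consequences, summarized below. Here $H_\alpha^{(i)}$ is the entropy of the $i$-th synthetic bit, defined in (1), and $0<\alpha<\beta<\infty$.

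| Property, required for all independent sources | Range | Theorem |
|---|---|---|
| Degradation does not lower $H^{(i)}_\alpha$ | exactly $\alpha\in[1,2]\cup[3,4]$ | 5 |
| BSC and BEC are extremal at fixed $H_2^H$ | all $\alpha\ge1$, with roles exchanged on $[2,3]$ | 7 |
| $H^{(i)}_\beta\le H^{(i)}_\alpha$ | exactly $\beta\ge1$ | 9 |
| A set of bits has at least the sum of its synthetic entropies | exactly $\alpha\ge1$ | 11 |

The first range remains exact for i.i.d. sources. The counterexamples establishing the last two use pairs that are not identically distributed.

## II. Background and previous results

For the Shannon entropy, the polar transform [3] preserves degradation [4] and the less noisy relation [5]; see also [6]. The less noisy relation has a $\chi^2$ characterization [7]. Among symmetric channels with a given $\chi^2$-capacity, its extremes are the binary symmetric channel (BSC) and the binary erasure channel (BEC) [8]. Theorems 4 and 7 are Rényi counterparts of these facts.

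Zheng, Liu and Ling [2] showed that $H_\alpha^J$ polarizes, and observed that one bit can polarize in opposite directions at different orders. Hirche [1] gave optimal bounds for a single combining step. His BSC and BEC bounds change roles at $\alpha=2,3$, where they become identities. Chain rules for one step appear in [9].

Vijay, Colmenarez and Lee [10] proved that the entropy difference between two nested linear functions of independent bits is nonincreasing along the integer orders. They left noninteger orders open. Theorem 9 settles these for the polar transform and allows side information. Pathegama and Barg [11] obtained explicit codes that are optimal for smoothing Bernoulli noise at orders $2,3,\dots,\infty$. In the equivalent language of extraction, Corollary 12 treats all real $\alpha\geq1$ and arbitrary finite side information.

We use two classical correlation inequalities. *Reweighting* a distribution means multiplying it by a weight and normalizing.

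* **Chebyshev.** Reweighting by a nondecreasing function of a real variable does not increase the mean of a nonincreasing function of that variable.
* **FKG [12].** Reweight two independent, finitely supported real variables by $w(a,b)>0$. Suppose $w(a,b')/w(a,b)$ is nondecreasing in $a$ whenever $b\le b'$. Then any two coordinatewise nonincreasing functions have nonnegative covariance.

## III. Synthetic Rényi entropies

Logarithms are to base two. Orders are finite and positive, and order one is defined by continuity. Recall that
$$H^H_\alpha(X|Y)=\frac1{1-\alpha}\log\sum_{x,y}p(y)p(x|y)^\alpha,\qquad H^J_\alpha(X|Y)=H_\alpha(XY)-H_\alpha(Y).$$

Let $(X_j,Y_j)$, $1\le j\le N=2^n$, be independent pairs with $X_j$ binary and $Y_j$ finite. Put $U^N=G_N(X^N)$, where $G_1$ is the identity and
$$G_N(X^N)=\big(G_{N/2}(X_1+X_2,X_3+X_4,\dots),\ G_{N/2}(X_2,X_4,\dots)\big).$$
The *synthetic entropies* are
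$$H^{(i)}_\alpha:=H^H_\alpha(U^i|Y^N)-H^H_\alpha(U^{i-1}|Y^N).\tag{1}$$
If the $Y_j$ are uniform, this is $H^J_\alpha(U_i|U^{i-1}Y^N)$, the quantity studied in [1], [2]. In general, the latter is (1) evaluated with the tilted marginals proportional to $p(y_j)^\alpha$.

The *law* of a pair $(X,Y)$ is the distribution of its bias $\theta=\pm(p(0|Y)-p(1|Y))$, with an independent fair sign. Laws are thus the finitely supported symmetric distributions on $[-1,1]$. We write $\delta_a$ for the uniform law on $\{\pm a\}$.

For independent $\theta\sim\mu$ and $\theta'\sim\nu$, set
$$x=\theta\theta',\qquad z=\theta\oplus\theta':=\frac{\theta+\theta'}{1+\theta\theta'}.\tag{2}$$
Let $\mu\boxtimes\nu$ be the distribution of $x$. Let $\mu\circledast_\alpha\nu$ be the distribution of $z$ after reweighting by $(1+x)^\alpha$. Both operations are weakly continuous. Further, define
$$I_\alpha(\mu)=\frac{\log \mathbb E(1+\theta)^\alpha}{\alpha-1},\qquad T(\mu)=\mathbb E\theta^2,\qquad k_\gamma(x)=\frac{(1+x)^\gamma+(1-x)^\gamma}2\quad(\gamma\in\mathbb R).$$

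**Lemma 1 (Recursion).** *Start from the list of laws $\mu_1,\dots,\mu_N$ and read the $n$ binary digits of $i-1$, most significant first. For each digit, combine entries $2j-1$ and $2j$ for all $j$, using $\boxtimes$ for a zero and $\circledast_\alpha$ for a one. The resulting law $\mu^{(i)}_\alpha$ satisfies $H^{(i)}_\alpha=1-I_\alpha(\mu^{(i)}_\alpha)$.*

*Proof.* Let $P_\theta(v)=\prod_j\frac12(1+(-1)^{v_j}\theta_j)$. For a surjective linear map $A:\mathbb F_2^N\to\mathbb F_2^m$, put $F_A(\theta)=2^mP_\theta(\ker A)$. The random signs shift $AX^N$ uniformly, so
$$m-H^H_\alpha(AX^N|Y^N)=\frac{\log\mathbb E F_A(\theta)^\alpha}{\alpha-1}.\tag{3}$$

Suppose $A$ selects outputs of $G_N$. It splits into a map $A^-$ of rank $m^-$ on the pair sums and a map $A^+$ on the even bits. Conditioning on the pair sums $v$ gives
$$F_A(\theta)=2^{m^-}\sum_{v\in\ker A^-}P_x(v)F_{A^+}(z(v)),\tag{4}$$
where $x_j=\theta_{2j-1}\theta_{2j}$ and $z_j(v)=((-1)^{v_j}\theta_{2j-1})\oplus\theta_{2j}$.

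Let $A$ select the first $i$ outputs. Then (4) equals $F_{A^-}(x)$ if $i\le N/2$, and $F_{A^+}(z(0))\prod_j(1+x_j)$ if $i\ge N/2$. Take differences in (3) and use induction on $n$. ∎

**Lemma 2.**

(a) *$I_\alpha(\mu)$ is nondecreasing in $\alpha$.*

(b) *Fix orders $\alpha,\beta$. If $T(\mu)<T(\nu)$, then $I_\alpha(\mu^{\boxtimes r})<I_\beta(\nu^{\boxtimes r})$ for all large $r$.*

(c) *For i.i.d. pairs and $0<\sigma<1/2$, the fraction of indices with $H_\alpha^{(i)}\ge1-2^{-N^\sigma}$ tends to $H^H_\alpha(X|Y)$. For $0<\epsilon<1$, the fraction with $H^{(i)}_\alpha<\epsilon$ tends to $1-H_\alpha^H(X|Y)$.*

Part (c) is the polarization theorem of [1], [2] with a rate added. The proof is in Appendix A.

## IV. Rényi bounds on synthetic bits

### A. A relation preserved by combining

Fix $\alpha$ and abbreviate $k=k_\alpha$ and $\circledast=\circledast_\alpha$. Define
$$\psi_\mu(c)=\mathbb E\,k(c\theta),\qquad \omega_c(\theta)=(1-\theta^2)k_{\alpha-2}(c\theta).$$
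Our central quantity is
$$V_\mu(c):=1-T(\mu\circledast\delta_c)=(1-c^2)\frac{\mathbb E\,\omega_c(\theta)}{\psi_\mu(c)},\qquad |c|<1.\tag{5}$$
The equality follows from $1-z^2=(1-\theta^2)(1-\theta'^2)/(1+x)^2$. We write
$$\mu\preceq_\alpha\nu\quad\text{if}\quad V_\mu(c)\ge V_\nu(c)\text{ for all }|c|<1.$$

For $x=\tanh h$ we have $k_\gamma(x)=\cosh(\gamma h)/\cosh^\gamma h$, and hence
$$g(x):=\frac{\omega_1(x)}{k(x)}=1-\frac{2xk'(x)}{\alpha k(x)}=\frac{\cosh((\alpha-2)h)}{\cosh(\alpha h)}.\tag{6}$$
Thus $g$ is nonincreasing in $|x|$ for $\alpha\ge1$. For $\alpha<1$, it exceeds one whenever $x\ne0$.

**Lemma 3.** *Let $\alpha>1$, and write $s\mu=\mu\boxtimes\delta_s$.*

(a) *$V_{s\mu}(c)$ is nonincreasing in $s\in[0,1]$ and in $|c|$. In particular, $\delta_a\preceq_\alpha\delta_b$ for $0\le a\le b\le 1$.*

(b) *If $\mu\preceq_\alpha\nu$, then $\psi_\nu/\psi_\mu$ is nondecreasing on $[0,1]$. In particular, $\psi_\mu\le\psi_\nu$ and $I_\alpha(\mu)\le I_\alpha(\nu)$.*

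(c) *If $\mu\preceq_\alpha\nu$, then $\mu\circledast\rho\preceq_\alpha\nu\circledast\rho$ and $\mu\boxtimes\rho\preceq_\alpha\nu\boxtimes\rho$ for every law $\rho$.*

*Proof.* (a) For $a,c\ge0$, the function
$$V_{\delta_a}(c)=\frac{(1-a^2)(1-c^2)}{1-a^2c^2}\,g(ac)$$
is nonincreasing in both variables. Now $V_{s\mu}(c)$ is the mean of $V_{\delta_{sa}}(c)$, with $a=|\theta|$ reweighted by $k(sca)$. By (6), $k(y'a)/k(ya)$ is nondecreasing in $a$ when $0\le y\le y'$. Chebyshev's inequality gives the claim.

(b) Put
$$\Psi_\mu(h)=\mathbb E(\cosh h+\theta\sinh h)^\alpha=\cosh^\alpha(h)\,\psi_\mu(\tanh h).$$
The function $y=\cosh h+\theta\sinh h$ satisfies $y''=y$ and $y^2-y'^2=1-\theta^2$. Therefore
$$\Psi_\mu''(h)=\big[\alpha^2-\alpha(\alpha-1)V_\mu(\tanh h)\big]\Psi_\mu(h).\tag{7}$$
The Wronskian $\Psi_\mu\Psi_\nu'-\Psi_\nu\Psi_\mu'$ vanishes at zero, and by (7) it is nondecreasing. So $\Psi_\nu/\Psi_\mu$ is nondecreasing for $h\ge0$, starting from one.

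(c) By continuity, assume that $\rho$ has no atoms at $\pm1$, and let $\tanh\xi\sim\rho$. The addition formulas give
$$\Psi_{\mu\circledast\rho}(h)\propto\mathbb E\big[\cosh^{-\alpha}(\xi)\,\Psi_\mu(h+\xi)\big].$$
Differentiate twice and use (7). This shows that $V_{\mu\circledast\rho}(\tanh h)$ is the mean of $V_\mu(\tanh(h+\xi))$ under the weight $\cosh^{-\alpha}(\xi)\Psi_\mu(h+\xi)$. By (a), (b) and Chebyshev's inequality in the variable $|h+\xi|$, replacing $\Psi_\mu$ by $\Psi_\nu$ does not increase this mean. Neither does then replacing $V_\mu$ by $V_\nu$. This proves the first assertion.

For the second, fix $s\in[0,1]$ and $c\in[0,1)$. Set $y=sc$ and $\lambda=(s^2-y^2)/(1-y^2)\in[0,1]$. The identity
$$1-s^2\theta^2=\lambda(1-\theta^2)+(1-\lambda)(1-y^2\theta^2),$$
together with (6), yields
$$\frac{V_{s\mu}(c)}{1-c^2}=\lambda\frac{V_\mu(y)}{1-y^2}+(1-\lambda)\left(1-\frac{2y\psi_\mu'(y)}{\alpha\psi_\mu(y)}\right).$$
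By the hypothesis and (b), it follows that $V_{s\mu}(c)\ge V_{s\nu}(c)$. Finally, $V_{\mu\boxtimes\rho}(c)$ is the mean of $V_{s\mu}(c)$, where $s=|\theta'|$, $\theta'\sim\rho$, is reweighted by $\psi_\mu(sc)$. The same two replacements, with Chebyshev's inequality in $s$, finish the proof. ∎

**Theorem 4 (Comparison).** *Let $\alpha>1$. Then $\mu\preceq_\alpha\nu$ if and only if, in every list of independent pairs, replacing any number of pairs of law $\mu$ by pairs of law $\nu$ raises no synthetic entropy.*

*Proof.* Both operations are commutative, so Lemma 3(c) carries the relation through the recursion of Lemma 1. Lemma 3(b) then compares the entropies.

Conversely, suppose $V_\mu(c)<V_\nu(c)$, that is, $T(\nu\circledast\delta_c)<T(\mu\circledast\delta_c)$. For the list $\mu,\delta_c,\mu,\delta_c,\dots$, the law at index $N/2+1$ is $(\mu\circledast\delta_c)^{\boxtimes N/2}$. By Lemma 2(b), replacing $\mu$ by $\nu$ in the odd positions raises this entropy when $N$ is large. ∎

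### B. Degraded side information

Call $Y'$ a *degradation* of $Y$ if $X-Y-Y'$ is a Markov chain.

**Theorem 5 (Alignment).** *If $\alpha\in[1,2]\cup[3,4]$, then degrading each $Y_j$ separately lowers no synthetic entropy.*

*For every other $\alpha\in(0,\infty)$, there are an i.i.d. source, a degradation, and $\kappa>0$ with the following property. For every $\epsilon>0$ and all large $N$, at least $\kappa N$ indices have entropy above $1-\epsilon$ with side information $Y$ and below $\epsilon$ with side information $Y'$. Both $Y$ and $Y'$ can be taken uniform.*

*Proof.* The theorem comes down to whether $\omega_c$ is concave. Using $\omega_1=2k_{\alpha-1}-k_\alpha$ and $k_\gamma''=\gamma(\gamma-1)k_{\gamma-2}$, we find
$$\omega_1''=(\alpha-1)\big[2(\alpha-2)k_{\alpha-3}-\alpha k_{\alpha-2}\big],\tag{8}$$
$$\omega_c''(\theta)=\omega_1''(c\theta)-(1-c^2)(\alpha-2)(\alpha-3)k_{\alpha-4}(c\theta).\tag{9}$$

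For $1<\alpha\le2$, both terms in the bracket of (8) are nonpositive. For $3\le\alpha\le4$, the bracket is nonpositive because $k_{\alpha-3}\le1\le k_{\alpha-2}$ and $2(\alpha-2)\le\alpha$. In both ranges, (9) shows that $\omega_c$ is concave. Also, $k(c\theta)$ is convex in $\theta$.

Let $\mu,\mu'$ be the laws for $Y,Y'$. The bias given $Y'$ is a conditional expectation of the bias given $Y$. Jensen's inequality in the numerator and denominator of (5) therefore gives $\mu'\preceq_\alpha\mu$, and Theorem 4 applies. Order one follows by continuity.

Now take any other $\alpha$. If $\alpha<1$ or $\alpha>4$, then $\omega_1''(0)=(\alpha-1)(\alpha-4)>0$. If $2<\alpha<3$, then $\omega''_1(x)\to+\infty$ as $x\to1$. By (9), we can choose $c<1$ and points $x_0\pm\zeta\in(-1,1)$ such that
$$d:=\tfrac12\big[\omega_c(x_0+\zeta)+\omega_c(x_0-\zeta)\big]-\omega_c(x_0)>0.$$
Let $Y$ have four values, with biases and probabilities
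$$1,\ \ c,\ \ x_0+\zeta,\ \ x_0-\zeta\qquad\text{and}\qquad 1-\eta-\eta^2,\ \ \eta,\ \ \eta^2/2,\ \ \eta^2/2.$$
Let $Y'$ merge the last two values. We have
$$1-T(\mu\circledast\mu)=\frac{\mathbb E[(1-\theta'^2)\,\omega_{\theta'}(\theta)]}{\mathbb E\,k(\theta\theta')},$$
where pairs containing a bias $\pm1$ contribute zero to the numerator. The numerators for $\mu$ and $\mu'$ are $O(\eta^2)$, and their difference is $2(1-c^2)d\,\eta^3+O(\eta^4)$. The denominators tend to $2^{\alpha-1}$ and differ by $O(\eta^2)$. Hence
$$T(\mu\circledast\mu)<T(\mu'\circledast\mu')$$
for small $\eta$. Take $\eta$ rational. Splitting values into equiprobable copies then makes $Y$ and $Y'$ uniform without changing $\mu$ or $\mu'$.

By Lemma 2(b), there is a length $N_0$ at which the entropies $H,H'$ of index $N_0/2+1$ satisfy $H>H'$. At greater lengths, apply Lemma 2(c) to the descendants of this index. Asymptotically, a fraction $H$ of them have entropy near one for $Y$, and a fraction $1-H'$ have entropy near zero for $Y'$. Any $\kappa<(H-H')/N_0$ therefore works. ∎

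### C. BSC and BEC bounds

A pair with $T(\mu)=t$ has collision entropy $H_2^H(X|Y)=1-\log(1+t)$. The uniform-input BSC and BEC with this collision entropy have laws $\delta_{\sqrt t}$ and $\varepsilon_t:=t\delta_1+(1-t)\delta_0$. Write $\bar k_\gamma(u)=k_\gamma(\sqrt u)$.

**Lemma 6.** *Let $u\in[0,1)$ be a finitely supported random variable with mean $\bar u$. For $\alpha\in(1,2]\cup[3,\infty)$, the function $\bar k_\alpha$ is convex and*
$$\frac{\mathbb E[(1-u)\bar k_{\alpha-2}(u)]}{\mathbb E\,\bar k_\alpha(u)}\le\frac{(1-\bar u)\bar k_{\alpha-2}(\bar u)}{\bar k_\alpha(\bar u)}.$$
*For $\alpha\in[2,3]$, the function is concave and the inequality is reversed.*

The proof is in Appendix B.

**Theorem 7 (BSC and BEC bounds).** *Replace every pair by the BSC, or every pair by the BEC, with the same $H^H_2(X_j|Y_j)$. For $\alpha\in[1,2]\cup[3,\infty)$ and every $i$,*
$$H^{(i)}_\alpha(\mathrm{BEC})\le H^{(i)}_\alpha\le H^{(i)}_\alpha(\mathrm{BSC}).$$
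*For $\alpha\in[2,3]$, both inequalities are reversed.*

*Proof.* Let $\alpha\in(1,2]\cup[3,\infty)$. By Theorem 4, it suffices to show $\delta_{\sqrt t}\preceq_\alpha\mu\preceq_\alpha\varepsilon_t$. We may assume $0<t<1$ and $0<c<1$.

In this range $\bar k_{\alpha-2}$ is nondecreasing, so $\mathbb E\omega_c\ge1-t$. Convexity of $\bar k_\alpha$ gives $\psi_\mu(c)\le1-t+tk(c)$. Both are equalities for $\varepsilon_t$, so $\mu\preceq_\alpha\varepsilon_t$.

Next put $u=c^2\theta^2$. Since $\operatorname{Cov}(u,\bar k_{\alpha-2}(u))\ge0$,
$$\frac{\mathbb E\omega_c}{1-t}=\mathbb E\bar k_{\alpha-2}(u)-\frac{\operatorname{Cov}(u,\bar k_{\alpha-2}(u))}{c^2-\bar u}\le\frac{\mathbb E[(1-u)\bar k_{\alpha-2}(u)]}{1-\bar u},$$
where the inequality replaces $c^2$ by one in the denominator. Lemma 6 now gives
$$V_\mu(c)\le(1-c^2)(1-t)\frac{\bar k_{\alpha-2}(\bar u)}{\bar k_\alpha(\bar u)}=V_{\delta_{\sqrt t}}(c).$$

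For $\alpha\in[2,3]$, the function $\bar k_{\alpha-2}$ is nonincreasing and every inequality reverses. Order one follows by continuity. ∎

The BEC bound is explicit, because
$$\varepsilon_s\boxtimes\varepsilon_t=\varepsilon_{st},\qquad \varepsilon_s\circledast\varepsilon_t=\varepsilon_r,\qquad 1-r=\frac{(1-s)(1-t)}{1+(2^{\alpha-1}-1)st}.$$
At $\alpha=2,3$ the two bounds coincide, in agreement with the identities of [1].

### D. Changing the order

Comparing two orders requires a correlation inequality for one combining step. Its proof conditions on the magnitudes of the biases, as in Arıkan's work on varentropy [13].

**Lemma 8.** *Fix $\beta\ge1$, $c\in[0,1)$, and laws $\mu,\nu$ without atoms at $\pm1$. In the notation (2), let $\mathbb E_c$ denote expectation after reweighting by $(1+x)^\beta k_\beta(cz)$. Put $a=|\theta|$ and $b=|\theta'|$.*

*Let $f_1(x)$ be nonincreasing in $x$, and let $f_2(z)$ be a nonincreasing function of $|z|$. Suppose $\mathbb E_c[f_1|a,b]$ and $\mathbb E_c[f_2|a,b]$ are nonincreasing in both $a$ and $b$. Then $\operatorname{Cov}_c(f_1,f_2)\ge0$.*

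*Proof.* Given $(a,b)$, the pair $(x,|z|)$ equals either $(ab,a\oplus b)$ or $(-ab,|a\oplus(-b)|)$. The first is at least the second in both coordinates, so the conditional covariance is nonnegative.

The magnitudes are reweighted by
$$w(a,b)=\mathbb E(1+\sigma_1\sigma_2ab+\sigma_1\sigma_3ac+\sigma_2\sigma_3bc)^\beta=k_\beta(bc)\,\psi_{\delta_b\circledast_\beta\delta_c}(a),$$
where the $\sigma_j$ are fair signs and $\psi$ has order $\beta$. For $\beta=1$ this weight is constant. For $\beta>1$, Lemma 3 shows that $w(a,b')/w(a,b)$ is nondecreasing in $a$ when $b\le b'$. By FKG, the conditional means also have nonnegative covariance. Adding the two covariances proves the claim. ∎

**Theorem 9 (Monotonicity in the order).** *Let $0<\alpha<\beta$. If $\beta\ge1$, then $H^{(i)}_\beta\le H^{(i)}_\alpha$ for all independent pairs and all $i$. If $\beta<1$, this fails for some list of independent bits without side information.*

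*Proof.* In the first two cases below, continuity lets us exclude atoms at $\pm1$.

*Case $1\le\alpha<\beta$.* Take $V$ and $\Psi$ at order $\beta$. We first prove
$$\mu\circledast_\alpha\nu\ \preceq_\beta\ \mu\circledast_\beta\nu.\tag{10}$$
Let $d=\beta-\alpha$, $f_1=(1+x)^{-d}$ and $f_2=V_{\delta_{|z|}}(c)$. The values of $V(c)$ for the two sides of (10) are $\mathbb E_c[f_1f_2]/\mathbb E_cf_1$ and $\mathbb E_cf_2$. So it suffices to check the hypotheses of Lemma 8. Those on $f_2$ follow from Lemma 3, since $\mathbb E_c[f_2|a,b]=V_{\delta_a\circledast_\beta\delta_b}(c)$.

For $f_1$, write $a=\tanh h_1$, $b=\tanh h_2$ and $y=ab$. Then
$$\mathbb E_c[f_1|a,b]=p(1+y)^{-d}+(1-p)(1-y)^{-d},\tag{11}$$
where
$$\frac p{1-p}=\frac{\Psi_{\delta_c}(h_1+h_2)}{\Psi_{\delta_c}(h_1-h_2)}\ge\left(\frac{1+y}{1-y}\right)^\beta.$$
The function $\Psi_{\delta_c}$ is even, and it is log-convex as a sum of log-convex functions. Hence $p$ is nondecreasing in $a$ and $b$. The partial derivative of (11) in $p$ is nonpositive. So is the one in $y$, by the displayed bound and $d+1\le\beta$. This proves (10).

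Combining (10) with Lemma 3(c) at each step gives $\mu_\alpha^{(i)}\preceq_\beta\mu_\beta^{(i)}$. Lemmas 2(a) and 3(b) then yield
$$I_\alpha(\mu_\alpha^{(i)})\le I_\beta(\mu_\alpha^{(i)})\le I_\beta(\mu_\beta^{(i)}).$$

*Case $\alpha<\beta=1$.* Use the convex order in place of $\preceq_\beta$: one law is below another if it gives every convex $f$ a smaller or equal mean. By symmetry, even $f$ suffice. The quantity $I_1$ is monotone in this order. So are $\boxtimes$ and $\circledast_1$, because $f(s\theta)$ and $(1+s\theta)f(\theta\oplus s)$ are convex in $\theta$, and $\mathbb E(1+x)=1$.

For even convex $f$, apply Lemma 8 with $c=0$, $f_1=(1+x)^{\alpha-1}$ and $f_2=-f(z)$. The conditional means are $k_\alpha(ab)$ and $-\mathbb E_{\delta_a\circledast_1\delta_b}f$, and both are nonincreasing. This gives (10) in the convex order, and the induction proceeds as before. The case $\alpha<1<\beta$ follows by passing through order one.

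*Case $\alpha<\beta<1$.* Fix $a\in(0,1)$. The quantity
$$T(\delta_a\circledast_\gamma\delta_a)=\frac{(a\oplus a)^2}{1+\left(\frac{1-a^2}{1+a^2}\right)^\gamma}$$
is strictly increasing in $\gamma$. For $\gamma\in\{\alpha,\beta\}$, put $\rho_\gamma=(\delta_a\circledast_\gamma\delta_a)^{\boxtimes r}$, with $r$ a power of two. As $r\to\infty$, the supports shrink to zero and $T(\rho_\beta)/T(\rho_\alpha)\to\infty$. Expanding (5) at $\theta=0$ gives
$$\lim_{c\to1}\frac{1-T(\rho_\gamma\circledast_\gamma\delta_c)}{1-c^2}=1+\big(2(1-\gamma)+o(1)\big)T(\rho_\gamma).$$
So for large $r$, and then $c$ near one,
$$T(\rho_\beta\circledast_\beta\delta_c)<T(\rho_\alpha\circledast_\alpha\delta_c).$$

To realize these laws, take $2r$ bits of bias $a$, followed by $r$ pairs of bits with biases $(c^{1/r},0)$. Use the digits $1,0,\dots,0,1$, with $\log r$ zeros. Repeating the block and appending enough further zeros gives $H_\beta^{(i)}>H_\alpha^{(i)}$ by Lemma 2(b). ∎

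## V. Extraction under $H_\alpha^H$

For the Shannon entropy, the bits of high synthetic entropy are jointly almost uniform, because dropping conditioning cannot lower entropy. This underlies polar secrecy schemes such as [14]. That argument is unavailable for $H_\alpha^J$, but Lemma 8 can replace it. We need one more scalar fact, proved in Appendix C.

**Lemma 10.** *For $\alpha>1$ and $r,s\ge0$, the following function is nondecreasing in $\lambda\in(0,1]$:*
$$\frac{(r+s\lambda)^{\alpha-1}+\lambda^\alpha(r+s/\lambda)^{\alpha-1}}{1+\lambda^\alpha}.$$

**Theorem 11 (Subset bound).** *For $\alpha\ge1$, all independent pairs, and every $S\subseteq\{1,\dots,N\}$,*
$$H_\alpha^H(U_S|Y^N)\ge\sum_{i\in S}H_\alpha^{(i)}.$$
*For every $\alpha<1$, this fails for some list of independent bits.*

*Proof.* By continuity, take $\alpha>1$ and exclude atoms at $\pm1$. Let $A$ select the outputs in $S$. Jensen's inequality in (4) gives
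$$F_A(\theta)^\alpha\le F_{A^-}(x)^{\alpha-1}\,2^{m^-}\sum_{v\in\ker A^-}P_x(v)F_{A^+}(z(v))^\alpha.$$
For $v\in\ker A^-$, the sign change $\theta_{2j-1}\mapsto(-1)^{v_j}\theta_{2j-1}$ preserves $F_{A^-}(x)$ and the distribution of $\theta$. Hence every term has the same expectation as the term $v=0$.

Let $\tilde{\mathbb E}$ denote expectation after reweighting by $\prod_j(1+x_j)^\alpha$, with normalizing constant $Z$. Writing $z=z(0)$, we obtain
$$\mathbb EF_A^\alpha\le Z\,\tilde{\mathbb E}\big[W(x)F_{A^+}(z)^\alpha\big],\qquad W(x)=\left(\frac{F_{A^-}(x)}{\prod_j(1+x_j)}\right)^{\alpha-1}.\tag{12}$$
When $A^+$ is empty this is an equality, so $Z\,\tilde{\mathbb E}W=\mathbb EF_{A^-}^\alpha$.

The pairs $(x_j,z_j)$ are independent under $\tilde{\mathbb E}$. With the other coordinates fixed, $W$ has the form
$$f_1(x_j)=\left(r+s\frac{1-x_j}{1+x_j}\right)^{\alpha-1},\qquad r,s\ge0,$$
and $F_{A^+}^\alpha$ is a nonnegative multiple of $(1+c'z_j)^\alpha$ for some $|c'|\le1$. Given $x_j$, the sign of $z_j$ is fair, so we may replace this power by $k(c'z_j)$.

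Apply Lemma 8 with $\beta=\alpha$, $c=0$ and $f_2=-k(c'z_j)$. The conditional mean of $f_1$ is the function of Lemma 10 at $\lambda=(1-ab)/(1+ab)$. That of $f_2$ is $-\psi_{\delta_a\circledast\delta_b}(c')$. Both are nonincreasing in $a$ and $b$, the latter by Lemma 3. Thus replacing $z_j$ by an independent copy does not decrease the right side of (12). Doing so for each $j$ gives
$$\mathbb EF_A^\alpha\le\mathbb EF_{A^-}(x)^\alpha\cdot\tilde{\mathbb E}F_{A^+}(z)^\alpha.$$
The two factors are instances of the same problem at length $N/2$, with laws $\mu_{2j-1}\boxtimes\mu_{2j}$ and $\mu_{2j-1}\circledast\mu_{2j}$. Induction, (3) and Lemma 1 prove the bound.

For $\alpha<1$, fix $a\in(0,1)$. Since $g(a)>1$, equation (5) gives $T(\delta_a\circledast\delta_c)<c^2$ for $c$ near one. Take bits with alternating biases $a,c$, and let $i=N/2+1$. Then $U_i$ is the sum of the even bits and has law $\delta_c^{\boxtimes N/2}$. Lemma 2(b) gives $H_\alpha(U_i)<H_\alpha^{(i)}$ for large $N$. ∎

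**Corollary 12.** *Consider i.i.d. pairs and fix $0<\sigma<1/2$. For each $N$ there is one ordering of the indices, with initial segments $S_\alpha$, such that for every real $\alpha\ge1$,*
$$D_\alpha\big(P_{U_{S_\alpha}Y^N}\,\big\|\,\mathrm{Unif}\times P_{Y^N}\big)\le N2^{-N^\sigma},\qquad \frac{|S_\alpha|}N\longrightarrow H_\alpha^H(X|Y).$$
*No function of $X^N$ achieves a larger rate with vanishing Rényi divergence $D_\alpha$.*

*Proof.* Put $S_\alpha=\{i:H_\alpha^{(i)}\ge1-2^{-N^\sigma}\}$. These sets are nested by Theorem 9, and Lemma 2(c) gives their size. For any $m$-bit function $K$ of $X^N$, the divergence equals $m-H^H_\alpha(K|Y^N)$. Theorem 11 therefore gives the upper bound. Optimality follows from $H^H_\alpha(K|Y^N)\le NH^H_\alpha(X|Y)$. ∎

## VI. Conclusions

Among finite positive orders, degradation aligns the Rényi polarized sets exactly on $[1,2]\cup[3,4]$. The endpoints $1,2,3$ are those at which the convexity property behind the one-step bounds of [1] changes. The endpoint $4$ does not occur in those bounds. Nesting across orders and joint uniformity of the high-entropy bits hold for all real $\alpha\ge1$.

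Two problems remain. We have not determined which pairs of orders below one give nested sets for all i.i.d. sources. Our proofs also rely on combining two bits at a time, so the question of [10] for arbitrary linear maps is still open at noninteger orders above one.

## References

[1] C. Hirche, "Rényi bounds on information combining," *Proc. ISIT*, 2020, arXiv:2004.14408.

[2] M. Zheng, L. Liu, and C. Ling, "On the polarization of Rényi entropy," arXiv:1907.06423.

[3] E. Arıkan, "Source polarization," *Proc. ISIT*, 2010.

[4] S. B. Korada, *Polar Codes for Channel and Source Coding*, Ph.D. thesis, EPFL, 2009.

[5] D. Sutter and J. M. Renes, "Universal polar codes for more capable and less noisy channels and sources," *Proc. ISIT*, 2014.

[6] J. M. Renes, D. Sutter, and S. H. Hassani, "Alignment of polarized sets," arXiv:1411.7925.

[7] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

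[8] H. Roozbehani and Y. Polyanskiy, "Low density majority codes and the problem of graceful degradation," preprint, 2019.

[9] C. Hirche, X. Guan, and M. Tomamichel, "Chain rules for Rényi information combining," arXiv:2305.02589.

[10] A. Vijay, L. Colmenarez, and J. Y. Lee, "Hierarchy of Rényi coherent information in stabilizer codes," arXiv:2609.11930.

[11] M. Pathegama and A. Barg, "Smoothing of binary codes, uniform distributions, and applications," arXiv:2308.11009.

[12] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, "Correlation inequalities on some partially ordered sets," *Commun. Math. Phys.*, vol. 22, 1971.

[13] E. Arıkan, "Varentropy decreases under the polar transform," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[14] H. Mahdavifar and A. Vardy, "Achieving the secrecy capacity of wiretap channels using polar codes," arXiv:1007.3568.

[15] I. Tal, "A simple proof of fast polarization," arXiv:1704.07179.

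## Appendix

### A. Proof of Lemma 2

Part (a) holds because $I_\alpha(\mu)$ is the Rényi divergence of $(1+\theta)\mu$ from $\mu$.

Let $\phi=(k_\alpha-1)/(\alpha-1)$, with the limit taken at $\alpha=1$. It is even, $\phi(0)=0$, and $\phi''=\alpha k_{\alpha-2}>0$. So $\phi(x)/x^2$ extends to a positive continuous function on $[-1,1]$. Moreover, $I_\alpha$ is an increasing bi-Lipschitz function of $\Delta=\mathbb E\phi(\theta)$ that maps $[0,\phi(1)]$ onto $[0,1]$. Hence
$$C_\alpha^{-1}T(\mu)\le I_\alpha(\mu)\le C_\alpha T(\mu)$$
for a constant $C_\alpha$. Since $T$ is multiplicative under $\boxtimes$, part (b) follows.

For (c), choose the digits by fair coin tosses, and let $Z_n$ be $I_\alpha$ of the law after $n$ steps. The identity $(1+x)(1+z)=(1+\theta)(1+\theta')$ makes $Z_n$ a martingale in $[0,1]$. Convexity and Jensen's inequality give
$$\Delta(\mu\boxtimes\mu)\le\mathbb E|\theta|\cdot\Delta(\mu)\le\phi^{-1}(\Delta(\mu))\,\Delta(\mu).$$
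Thus $|Z_{n+1}-Z_n|$ is bounded away from zero while $Z_n$ lies in a compact subset of $(0,1)$. The almost sure limit $Z_\infty$ therefore lies in $\{0,1\}$, with $\Pr[Z_\infty=0]=1-Z_0=H^H_\alpha(X|Y)$.

Finally, $Z_{n+1}\le C_\alpha^3Z_n^2$ after a zero, and $Z_{n+1}\le2Z_n$ after a one. For any $[0,1]$-valued process with such bounds and a $\{0,1\}$-valued limit, the lemma of Arıkan, Telatar and Şaşoğlu [15, Lemma 1] states that
$$\Pr[Z_n\le2^{-2^{\sigma n}}]\to\Pr[Z_\infty=0]\qquad(0<\sigma<1/2).\qquad∎$$

### B. Proof of Lemma 6

Comparing power series gives
$$\bar k_\gamma''(u)=\frac{\gamma(\gamma-1)(\gamma-2)(\gamma-3)}8\int_0^1(1-s^2)k_{\gamma-4}(s\sqrt u)\,ds.\tag{13}$$
This proves the convexity claims. Put $\bar\omega=(1-u)\bar k_{\alpha-2}=2\bar k_{\alpha-1}-\bar k_\alpha$. By (13), $\bar\omega$ is concave for $\alpha\in(1,2]\cup[3,4]$ and convex for $\alpha\in[2,3]$. It is also concave for $\alpha\in[4,5]$, where $\bar k_{\alpha-2}$ is increasing and concave. Jensen's inequality in the numerator and denominator settles these ranges.

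Now let $\alpha>5$, assume $\bar u>0$, and write $\bar k=\bar k_\alpha$. By (6), $\bar\omega=\bar k-\frac4\alpha u\bar k'$. The claim is therefore $\mathbb Ef(u)\ge0$, where
$$f=u\bar k'-e_0\bar k,\qquad e_0=\bar u\bar k'(\bar u)/\bar k(\bar u).$$
It suffices to show that $D(u):=f(u)-f'(\bar u)(u-\bar u)$ is nonnegative. Note that $D(\bar u)=D'(\bar u)=0$.

Call $F>0$ *geometrically convex* if $uF'(u)/F(u)$ is nondecreasing. Positive mixtures preserve this property, by Hölder's inequality. By (6), $\bar k_\gamma$ has it for $\gamma\ge1$. So does $\bar k''$, by (13), and so does
$$m(u):=\bar k(u)-1=\alpha(\alpha-1)u\int_0^1(1-s)\bar k_{\alpha-2}(s^2u)\,ds.$$
It follows that $D''/\bar k''=2-e_0+u\bar k'''/\bar k''$ is nondecreasing. Hence $D$ is concave up to some point $u_0\in[0,1]$ and convex afterwards. Furthermore,
$$\frac{\bar k(\bar u)}{\bar u}D(0)=\Big[m^2\,(um'/m)'+u\bar k''\Big]_{u=\bar u}>0.$$
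This forces $\bar u>u_0$, since otherwise concavity would give $D(0)\le0$. Convexity now gives $D\ge0$ on $[u_0,1)$, and concavity extends this to $[0,u_0]$. ∎

### C. Proof of Lemma 10

Assume $s>0$ and $\lambda<1$. Set $q=\alpha-1$, $L=r+s\lambda$, $R=r+s/\lambda$ and $\tau=L/R\in[\lambda^2,1)$. The derivative, multiplied by $(1+\lambda^\alpha)^2$, is
$$\alpha\lambda^q(R^q-L^q)+qs(1+\lambda^\alpha)\big(L^{q-1}-(\lambda R)^{q-1}\big).$$
Let $M$ be the average of $y^{q-1}$ over $y\in[\tau,1]$. Dividing by $qs(\lambda R)^{q-1}$ leaves
$$\alpha(1-\lambda^2)M-(1+\lambda^\alpha)\big(1-(\tau/\lambda)^{q-1}\big).$$
Since $\tau/\lambda\in[\lambda,1/\lambda]$ and $\alpha\ge|q-1|$, the subtracted term is at most
$$(1+\lambda^\alpha)(1-\lambda^{|q-1|})\le1-\lambda^{2\max\{1,q\}}.$$
If $q\le1$, then $M\ge1$. If $q>1$, then $M\ge(1-\lambda^{2q})/(q(1-\lambda^2))$. In both cases the first term is at least $1-\lambda^{2\max\{1,q\}}$, so the derivative is nonnegative. ∎
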